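# Attention Sinks Are Necessary for ‘Catch, Tag, Release’: A Sharp Converse at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Khan and Papyan (2025) constructed a two-layer transformer that averages the numbers following a separator by turning the separator into an attention sink. They left open whether the task can be solved in another way. We prove that the sink is necessary in every two-layer, single-head, attention-only model without positional encodings, whatever its width, embeddings and weights. For each $\delta>0$ there is an $\varepsilon>0$ such that worst-case error $\varepsilon$ at any one length $T\ge T_0$ forces every token after the separator, on every input, to give the separator at least $1-\delta/\log T$ of its attention. Here $T_0$ is an absolute constant, and $\varepsilon$ does not depend on $T$. The order $1/\log T$ is optimal. In the original model, the smallest separator embedding that achieves a small fixed error has size $\log T+\log\log T+O(1)$.

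## 1 Introduction

### 1.1 Tags That Fade

An ecologist who estimates an average from tagged animals needs all the tags to be equally easy to spot. If some tags fade, the sample is biased. A transformer that marks tokens through attention has the same difficulty, since the attention paid to a fixed token is diluted as the context grows. We show that a two-layer, single-head model has only one remedy.

### 1.2 Sinks as a Source of Tags

An *attention sink* is a token that receives most of the attention of the tokens after it (Xiao et al., 2024). Zhang et al. (2025) found that sinks in language models *catch* later tokens, *tag* them with a shared value vector, and *release* them to deeper layers, which select tokens by their tags. Their main theorem realizes this mechanism on an averaging task. For specific weights in dimension two, the output converges to the correct average as the separator's embedding grows without bound.

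### 1.3 When Are Sinks Provably Needed?

Three kinds of results bear on this question.

**Sinks Suffice for Tagging.** This is the theorem of Zhang et al. (2025). Fesser et al. (2026) study the related *broadcast* sinks and show that a dominant sink produces an approximately rank-one update.

**Sinks Are Necessary for Switching a Head Off.** Ran-Milo (2026) proves that a model which must output zero at all non-trigger positions needs a first-token sink. The error tolerance there depends on the length and the dimension. For deeper models, which have no residual connections, the conclusion concerns some position in some layer. Súkeník et al. (2026) prove necessity for exact switches under geometric conditions on the embeddings.

**Sinks Are Cheap.** Súkeník et al. (2026) also identify settings in which sinks need smaller weights than diagonal attention.

### 1.4 Open Questions

**Q1:** *Must a model that solves the averaging task use the mechanism?*

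Zhang et al. (2025) list this among the limitations of their theorem. The necessity results above do not apply. The averaging task supervises one scalar at the last position, and it never asks a head to switch off.

**Q2:** *How strong must the sink be at a given length?*

The original theorem is a limit for each fixed input and gives no dependence on $T$.

**Q3:** *What would allow a model to avoid the sink?*

### 1.5 Contributions

**A1:** The mechanism is necessary at every width, with an error tolerance that is independent of the length (Section 2).

**A2:** At a small fixed error, the largest share of attention that can escape the sink is $\Theta(1/\log T)$. We also determine the smallest possible separator embedding in the original model, up to an additive constant (Section 3).

**A3:** The sink can be avoided by adding a feedforward block, or by asking only for average accuracy on inputs without repeated numbers (Section 4).

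## 2 Proving That ‘Catch, Tag, Release’ Is Necessary

### 2.1 Setup

**Task:** Fix an alphabet $X$ with $\{-1,1\}\subseteq X\subseteq[-1,1]$. An input is a sequence $(x_1,\dots,x_T)$ with $x_t=\texttt{[SEP]}$ at one position $t<T$ and numbers from $X$ elsewhere. The *error* of a model $f$ at length $T$ is
$$\sup_{\mathbf x}\Big|f(\mathbf x)-\frac1{T-t}\sum_{j>t}x_j\Big|.$$
An input is *balanced* if every number in it occurs at least $T/50$ times and differs by at least $1/20$ from the mean of all $T-1$ numbers. For example, uniformly random signs give a balanced input with probability $1-e^{-\Omega(T)}$.

**Embeddings:** Each token $a\in X\cup\{\texttt{[SEP]}\}$ has an embedding $e(a)\in\mathbb R^d$ and a first-layer value $V(a)\in\mathbb R^d$. Each ordered pair of tokens has a first-layer score $\sigma(a,b)\in\mathbb R$. The width $d$ and the functions $e,V,\sigma$ are arbitrary. The *tag* is $\tau=V(\texttt{[SEP]})$.

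**Model:** The first layer is causal and has a residual connection:
$$A^1_{ij}=\frac{\exp\sigma(x_i,x_j)}{\sum_{l\le i}\exp\sigma(x_i,x_l)},\qquad h_i=e(x_i)+\sum_{j\le i}A^1_{ij}V(x_j).\tag{1}$$
The second layer has arbitrary parameters $M\in\mathbb R^{d\times d}$ and $v\in\mathbb R^d$. With the *query* $q=M^\top h_T$, it computes
$$\ell_j=q^\top h_j,\qquad A^2_j=\frac{e^{\ell_j}}{\sum_{l\le T}e^{\ell_l}},\qquad f(\mathbf x)=\sum_{j\le T}A^2_j\,v^\top h_j.\tag{2}$$
The *original model* of Zhang et al. (2025) is the case $d=2$ with $e(a)=(a,-1)$ for numbers, $e(\texttt{[SEP]})=(s_{\rm num},-s_{\rm tag})$, $\sigma(a,b)=e(a)^\top e(b)$, and $V(a)=(W_V^1)^\top e(a)$.

### 2.2 Main Result

> **Theorem 2.1 (Necessity of ‘Catch, Tag, Release’).** There is an absolute constant $T_0$ with the following property. For every $\delta\in(0,1)$ there is an $\varepsilon>0$, depending only on $\delta$, such that every model (1)–(2) with error at most $\varepsilon$ at a length $T\ge T_0$ behaves as follows at that length.
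>
> - **Catch:** For all $a,b\in X$,
> $$\sigma(a,\texttt{[SEP]})-\sigma(a,b)\ge\log\frac{T\log T}{\delta}.$$
> Hence $1-A^1_{it}\le \dfrac{\delta\, i}{T\log T}$ on every input and for every $i>t$.
> - **Tag:** On every input, $|\ell_j-q^\top(e(x_j)+\tau)|\le\delta$ for all $j>t$. Moreover, for every $b\in X$ some input has $q^\top(\tau-V(b))\ge\log(T/\delta)$.
> - **Release:** On every input, $A^2_i\le(1+\delta)A^2_j$ for all $i,j>t$. On balanced inputs, every $j>t$ also satisfies $A^2_i\le\delta A^2_j$ for all $i<t$, and $A^2_t\le\delta TA^2_j$ if $t\ge T/100$.

The proof is in Appendix A. Its main obstacle is that the second-layer values are unbounded. A token with negligible attention can still change the output, and large contributions can cancel.

We address this by sliding the separator through a run of equal numbers, which leaves the query unchanged. As a function of the separator's position, the target has a pole at the end of the sequence. The scores and values have singularities only at or before its start. We show that no cancellation can move these singularities, even in a limit. The pole must therefore come from the softmax denominator, which is forced to count the tokens after the separator.

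### 2.3 Consequences for Optimization and Normalization

Suppose that $X$ is finite, $T\ge T_0$, and every input has probability at least $p>0$. A population squared error of $p\varepsilon^2$ then implies error at most $\varepsilon$. So every training procedure that drives this loss to zero produces the behavior in Theorem 2.1.

Since $\sigma$ is arbitrary, the theorem also covers query-key normalization in the first layer. Such normalization cannot remove the sink from an accurate model, which agrees with the measurements of Zhang et al. (2025).

## 3 Determining the Strength of the Sink

A quantitative version of the original construction matches the Catch bound. The proof is in Appendix B.

> **Theorem 3.1 (Sharpness).** Let $T\ge2$, $\varepsilon\in(0,1)$ and $g=\log(8T/\varepsilon)$. The original model attains error at most $\varepsilon$ on $X=[-1,1]$ with $s_{\rm num}=0$ and $s_{\rm tag}=2+\log(8Tg/\varepsilon)$. For these parameters, every input and every $i>t$ satisfy
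> $$1-A^1_{it}\ge\frac{\varepsilon\, i}{240\,Tg}.$$
> Consequently, for every sufficiently small fixed $\varepsilon$ and all $T\ge T_0$, the infimum of $s_{\rm tag}$ over all parameters of the original model with error at most $\varepsilon$ is
> $$\log T+\log\log T+O_\varepsilon(1).$$

The term $\log T$ lets the separator compete with $T$ other tokens. The term $\log\log T$ appears because the second layer amplifies the tag by a factor of order $\log T$, and so amplifies any fading of the tag by the same factor.

## 4 Escaping the Sink

Two hypotheses of Theorem 2.1 cannot be dropped. The proof is in Appendix C.

> **Proposition 4.1.** Fix $T\ge2$ and $\varepsilon,\delta\in(0,1)$. Each of the following can be achieved with $A^1_{it}\le\delta$ on all inputs and for all $i>t$:
>
> 1. mean squared error at most $\varepsilon$, by a model (1)–(2), under any given distribution whose numbers are almost surely distinct;
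> 2. worst-case error at most $\varepsilon$, if a position-wise ReLU block is inserted between the layers.

## 5 Additional Related Works

**Dilution of Attention.** Veličković et al. (2024) prove that softmax attention with bounded scores disperses on long inputs. Chiang and Cholak (2022) and Chen et al. (2025) study logarithmic scaling of the scores as a remedy. These works explain why concentrated attention needs scores of order $\log T$. Our task is to derive concentration in a hidden layer from the accuracy of the output alone.

**Diagonal Attention.** The first construction in Proposition 4.1 replaces the sink by attention of each token to itself. Súkeník et al. (2026) analyze this alternative in the context of attention switches.

**Degenerating Analytic Families.** Our zero count is the classical Rolle argument behind fewnomial theory (Khovanskii, 1991). Controlling cancellation through a finitely generated ideal of functions of the parameters is Bautin's idea; see Françoise and Yomdin (1997).

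## 6 Conclusion

In the two-layer, single-head setting, the averaging task forces the sink that Zhang et al. (2025) used to solve it. Additional width, learned embeddings and large weights do not provide an alternative. A fixed accuracy already forces the sink to become perfect as the context grows.

## A Proof of Theorem 2.1

Write $n=T-1$ and $\lambda(s)=s/(1+s)$. For a token $a$ and a number $b$, define
$$\kappa(a,b)=n\,e^{\sigma(a,b)-\sigma(a,\texttt{[SEP]})},\qquad \alpha(a)=q^\top(e(a)+\tau),\qquad G(b)=q^\top(\tau-V(b)).$$
The function $\kappa$ depends only on the model. The functions $\alpha$ and $G$ also depend on the query, which is determined by the last token and the multiset of the other tokens.

The rows of $A^1$ sum to one, so at every position
$$\ell_i=\alpha(x_i)-\sum_{j\le i,\ j\ne t}A^1_{ij}G(x_j).\tag{3}$$
The *value* $v^\top h_i$ obeys the same formula with $v$ in place of $q$. We call $e^{\ell_i}$ the *weight* of token $i$. For $i\ge t$ and $j\le i$ with $j\ne t$,
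$$A^1_{ij}=\frac{\kappa(x_i,x_j)}{n+\sum_{l\le i,\ l\ne t}\kappa(x_i,x_l)}.\tag{4}$$
In particular,
$$|\ell_i-\alpha(x_i)|\le\max_{j\le i,\ j\ne t}\kappa(x_i,x_j)\,|G(x_j)|\qquad(i>t).\tag{5}$$

Fix a sequence of models whose errors tend to zero. Their lengths $T\ge T_0$, alphabets and widths may vary. It suffices to show that, for each $\delta$, the conclusions eventually hold. All limits refer to this sequence, whose index we suppress.

We pass to subsequences freely. This is legitimate because a quantity tends to zero uniformly over a set of choices if every subsequence, with any choices, has a further subsequence along which it tends to zero.

### A.1 Proof of Theorem, Part 1: Sliding the Separator

Let $\mathcal R$ be the set of real rational functions whose poles in $\mathbb C$ all lie in $(-\infty,0]$. A *slide* of size $m$ consists of:

- constants $C,w_->0$ and $C',u_-\in\mathbb R$;
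- functions $L,L_0,U,U_0\in\mathcal R$ of degree at most one, where $L$ and $L_0$ are both nondecreasing or both nonincreasing on $(0,\infty)$.

Put $\eta=1/m$, $k=\lfloor m/100\rfloor$, $w=e^L$ and $w_0=e^{L_0}$. At the *grid points* $z=j\eta$, $1\le j\le k$, define
$$\begin{aligned}D(z)&=C+jw_-+w_0(z)+\sum_{i=j+1}^kw(i\eta),\\ N(z)&=C'+jw_-u_-+(w_0U_0)(z)+\sum_{i=j+1}^k(wU)(i\eta).\end{aligned}\tag{6}$$
The *error* of the slide is the maximum of $|N/D-y|$ over the grid, where $y(z)=1/(1-z)$.

**Lemma A.1.** *There is an absolute constant $m_0\ge1000$ such that every sequence of slides with sizes $m\ge m_0$ and errors tending to zero has a subsequence along which*
$$L(1/2)-L(1)\to0.\tag{7}$$
*Along it there are also grid points $z_1,z_2\le1/200$, with $|z_1-z_2|$ bounded away from zero, such that $D(z_1),D(z_2)=O(m\,w(1))$ and*
$$C+mw_-+w_0(z_1)=(m-k+o(m))\,w(1).\tag{8}$$

We prove the lemma in Part 4. Set $T_0=m_0+1$.

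To obtain a slide from a model, write $n=p+m$ and consider the inputs
$$a^{p+j}\ \texttt{[SEP]}\ a^{k-j}\ \pi,\qquad 1\le j\le k.\tag{9}$$
Powers denote repetition, and the *tail* $\pi$ is a fixed string of $m-k$ numbers. The query and the hidden states of the tail do not depend on $j$. By (3) and (4), the total weight is $D(j\eta)$, where
$$\begin{gathered}w_-=e^{\alpha(a)-G(a)},\qquad C=pw_-+(\text{total weight of }\pi),\\ L(z)=\alpha(a)-G(a)\,\lambda\Big(\kappa(a,a)\frac{p+mz}n\Big),\\ L_0(z)=\alpha(\texttt{[SEP]})-G(a)\,\lambda\Big(\kappa(\texttt{[SEP]},a)\frac{p+mz}n\Big).\end{gathered}$$
The values have the same form as the scores.

The target is $a+Hy(j\eta)$, where $H=m^{-1}\sum_{x\in\pi}(x-a)$. If $H\neq0$, replacing each value $u$ by $(u-a)/H$ gives a slide whose error is at most the model's error divided by $|H|$.

### A.2 Proof of Theorem, Part 2: Balanced Inputs

Choose a balanced input for each model, and take $p=0$ and $m=n$. The input contains at most 50 distinct numbers, each at least $2k+1$ times. All rearrangements below keep the last token in place, so they share one query.

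**One Number.** Let $a$ occur in the input, and rearrange the input into the form (9). Then $|H|\ge1/20$, so Lemma A.1 applies. Write $\kappa=\kappa(a,a)$. Since $k/n\ge0.009$, Equation (8) eventually gives
$$\frac{G(a)}{1+\kappa}=\log\frac{w(1)}{w_-}\ge\frac1{200}.$$
Equation (7) says that $G(a)\kappa/((1+\kappa)(2+\kappa))\to0$. Together these imply
$$G(a)\ge\tfrac1{200},\qquad\kappa(a,a)(1+G(a))\to0,\qquad w(1)\sim e^{\alpha(a)}.\tag{10}$$

Now rearrange the tail. This changes only $(C,C')$, say by $(\xi,\xi')$. Subtracting the error bounds for the two slides gives
$$\xi'-y(z_i)\xi=o(D(z_i)+|\xi|),\qquad i=1,2.$$
Since $|y(z_1)-y(z_2)|$ is bounded away from zero,
$$\text{rearranging the tail changes its total weight by }o(ne^{\alpha(a)}).\tag{11}$$

**Two Numbers.** We claim that all numbers $a,b$ in the input satisfy
$$\kappa(a,b)(1+G(b))\to0.\tag{12}$$
By (10), we may assume $a\ne b$. Consider a copy of $a$ after the separator whose prefix consists of the separator, copies of $a$, and $s$ copies of $b$. By (3), (4) and (10), its weight is $e^{\alpha(a)}(\varphi(s)+o(1))$, where
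$$\varphi(s)=\exp\big(-G(b)\,\lambda(\kappa(a,b)s/n)\big).$$
Here we used that $e^{-x(1+o(1))}=e^{-x}+o(1)$ uniformly in $x\ge0$. Define $\psi$ in the same way with $a$ and $b$ exchanged.

Name the numbers so that $\alpha(b)\le\alpha(a)$. For $i=0,1,2$, let the tail in (9) begin with $b^{ik}a^kb^{(2-i)k}$ and continue in a fixed order. The continuation has the same weight in all three cases. The initial part has weight
$$ke^{\alpha(a)}\varphi(ik)+ke^{\alpha(b)}\big(i\psi(k)+(2-i)\psi(2k)\big)+o(ne^{\alpha(a)}).$$
Taking the second difference in $i$ and using (11), we obtain $1-2\varphi(k)+\varphi(2k)\to0$.

Since $\lambda(2s)\le2\lambda(s)$, we have $\varphi(2k)\ge\varphi(k)^2$. Thus $(1-\varphi(k))^2\to0$. As $G(b)\ge1/200$, this proves (12) for $(a,b)$.

For the reverse pair, slide the separator through a run of $b$, with a tail beginning with $a^k$. By (5) and the cases of (12) already proved, these copies of $a$ have total weight $(1+o(1))ke^{\alpha(a)}$. By (8), this is $O(ne^{\alpha(b)})$. Hence $\alpha(a)\le\alpha(b)+O(1)$, which suffices to repeat the argument for $(b,a)$.

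**Release Mechanism.** By (5) and (12), a number $x$ after the separator has weight $(1+o(1))e^{\alpha(x)}$. For each $a$ in the input, (8) therefore reads
$$(1+o(1))\sum_{x\in\pi}e^{\alpha(x)}+ne^{\alpha(a)-G(a)}+w_0(z_1)=(n-k+o(n))e^{\alpha(a)}.$$
First take the $a$ that minimizes $\alpha$. The tail has $n-k$ entries, and each other number fills at least $n/50$ of them. This gives the first limit below, and the same identity then gives the other two for every $a$:
$$\alpha(a)-\alpha(b)\to0,\qquad G(a)\to\infty,\qquad w_0(z_1)=o(ne^{\alpha(a)}).\tag{13}$$

Return to the chosen input. For $i<t$, Equation (3) gives $\ell_i\le\alpha(x_i)-\min_aG(a)$. Hence $A^2_i/A^2_j\to0$ for $i<t<j$.

Suppose also that $t\ge T/100$, and put $s=t-1$. Let the prefix contain $s_a$ copies of $a$, and write $\kappa_a=\kappa(\texttt{[SEP]},a)$. Then
$$\ell_t=\alpha(\texttt{[SEP]})-\frac{\sum_a(s_a/s)\,s\kappa_aG(a)}{\sum_a(s_a/s)(n+s\kappa_a)}.$$
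This is a weighted average of the numbers $L_0(s/n)$ from the slides for the various $a$. Each $L_0$ is decreasing, and $s/n\ge1/200\ge z_1$. So (13) gives $A^2_t/A^2_j=o(T)$ for $j>t$.

### A.3 Proof of Theorem, Part 3: Extending to All Inputs

**Test Inputs.** Let $a,b,c,x\in X$ and $r=\lceil T/50\rceil$, so that $r\le0.022n$. Form an input from $r$ copies of each entry of $(a,b,c,x,1,-1)$ and $n-6r$ further signs, ending in one of the copies of $c$. Form a second input by replacing the $r$ copies of $x$ with $1$.

We can choose the signs so that both inputs are balanced. Let $\mu$ be the mean of the numbers when those $r$ copies of $x$ are counted as zero. As the signs vary, $\mu$ moves in steps of $2/n$ across a range containing $[-0.8,0.8]$. Choose $\mu\in[-0.7,0.7]$ at distance at least $0.1$ from $a,b,c,x$. Both true means lie within $0.022$ of $\mu$, as required.

It follows from (12) that $\sup_{a,b\in X}\kappa(a,b)\to0$. In particular, $Z=1/A^1_{Tt}$ eventually lies in $[1,2]$ on every input.

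**Tag Mechanism.** On inputs ending in $c$,
$$Zh_T=e(c)+\tau+\frac1n\sum_{j\ne t}\kappa(c,x_j)\big(e(c)+V(x_j)\big).$$
Fix $a,b,c$, and let $\Psi$ be either $Z(\alpha(a)-\alpha(b))$ or $Z\kappa(a,b)G(b)$. Both are linear in $Zh_T$. Hence
$$\Psi=\zeta_0+\sum_{j\ne t}\zeta(x_j),$$
where $\zeta_0$ and the function $\zeta$ do not depend on the input.

By (12) and (13), $\Psi\to0$ uniformly on the test inputs. Comparing the two inputs of a pair gives $r(\zeta(x)-\zeta(1))\to0$, uniformly in $x$. Any input ending in $c$ is obtained from a test input by rearranging it and replacing at most $n\le50r$ numbers. Therefore
$$\alpha(a)-\alpha(b)\to0,\qquad\kappa(a,b)G(b)\to0,\tag{14}$$
uniformly over **all** inputs and all $a,b\in X$. Together with (5), this proves the first assertions of Tag and Release.

**Catch Mechanism.** Given $b\in X$, choose $c\in\{-1,1\}$ with $|b-c|\ge1$. Use (9) with a run of $b$, size $m=m_0$, $p=n-m_0$, and tail $c^{m-k}$. Then $|H|\ge0.99$.

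By (5) and (14), both $w(1)$ and the weight of each tail token are $(1+o(1))e^{\alpha(b)}$. Since $m$ is now constant, (8) gives $(p+m)w_-=o(e^{\alpha(b)})$. Thus, for this query,
$$G(b)-\log T\to\infty.$$
This is the second assertion of Tag.

Applying (14) to the same query gives $\kappa(a,b)\log T\to0$, uniformly in $a$ and $b$. This is the score bound in Catch. The attention bound follows by summing over the $i-1$ numbers visible from position $i$. Theorem 2.1 now follows from Lemma A.1. ∎

### A.4 Proof of Theorem, Part 4: Proving Lemma A.1

Let $\mathcal E$ be the ring of finite sums $\sum_iR_ie^{L_i}$ with $R_i,L_i\in\mathcal R$. It is closed under differentiation and under $z\mapsto z+\eta$ for $\eta\ge0$. Its elements are holomorphic outside a finite subset of $(-\infty,0]$. A family has *bounded complexity* if the number of terms and all degrees are bounded. We use two classical facts.

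**(F1)** *Nonzero elements of bounded complexity have boundedly many zeros in $(0,\infty)$.* Multiply by $e^{-L_1}$ and by the denominator of $R_1$, then differentiate until the first term disappears. If the result is zero, we differentiated a polynomial of bounded degree. Otherwise, apply Rolle's theorem and induct on the number of terms. Applying (F1) to derivatives shows that such elements, and their quotients, are piecewise monotone with boundedly many pieces.

**(F2)** *Exponentials $e^{L_i}$ whose exponents have nonconstant differences are linearly independent over the rational functions.* Divide a shortest relation by its first term and differentiate. Minimality makes $e^{L_2-L_1}$ rational, whereas it has an essential singularity. Each element of $\mathcal E$ therefore has a well-defined coefficient of $e^K$ for each $K\in\mathcal R$, and this coefficient lies in $\mathcal R$.

We also need the following lemma, proved in Appendix A.5.

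**Lemma A.2.** *If elements of $\mathcal E$ of bounded complexity converge pointwise to a finite limit on an open interval in $(0,\infty)$, then the limit agrees with an element of $\mathcal E$ outside a finite set. If the limit is monotone, they agree on the whole interval.*

**Choosing an Interval.** Write $\Delta\phi(z)=(\phi(z+\eta)-\phi(z))/\eta$. For real $z>0$, define
$$\begin{aligned}\dot D(z)&=mw_--m\,w(z+\eta)+\Delta w_0(z),\\ \dot N(z)&=mw_-u_--m\,(wU)(z+\eta)+\Delta(w_0U_0)(z),\\ P(z)&=(1-z-\eta)\dot N(z)-\dot D(z).\end{aligned}$$
On the grid, $\dot D=\Delta D$ and $\dot N=\Delta N$. All three functions lie in $\mathcal E$, with complexity bounded by an absolute constant.

Cut $J=[1/400,1/200]$ into a sufficiently large absolute number of equal pieces. By (F1), one piece $I$ has both of these properties:

- $\dot N$, $P$ and $\Delta((1-z)P)-\dot D$ are monotone on $I$.
- Either $\dot D\equiv0$, or $\dot D$ has no zero on $I$ and both $\dot N/\dot D-y(z)$ and $\dot N/\dot D-y(z+\eta)$ are monotone on $I$.

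Choose $m_0\ge1000$ so that every ninth of every piece contains at least ten grid points. Pass to a subsequence on which $I$ is fixed and $m$ is either constant or tends to infinity.

Write
$$L(z)=L(1)+\rho\,\frac{z-1}{1-\beta+\beta z},\qquad \beta\in[0,1],$$
and write $L_0$ similarly with $\rho_0,\beta_0$. Then $\rho\rho_0\ge0$. On $[1/400,1]$ we have $|\rho|\le|L'|\le400^2|\rho|$, and likewise for $L_0$. We may assume that $\beta,\beta_0$ converge and that $\rho,\rho_0$ converge in $[-\infty,\infty]$.

In the formula (6) for $D$, call $w_0$ *steep* if $|\rho_0|\to\infty$, and call the sum over $i$ *steep* if $\rho\to-\infty$. Call all remaining terms *flat*, and write $D=D_{\rm steep}+D_{\rm flat}$.

The values of $D_{\rm flat}$ on the grid in $J$ are within a bounded factor of each other. For the sum, this holds because it always includes the $\Omega(m)$ grid points in $[0.007,k\eta]$. If $D_{\rm steep}$ is present, it is monotone, and it changes by a factor tending to infinity between grid points whose distance is bounded away from zero.

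Compare the two parts at the grid point nearest the midpoint of $I$. Along a subsequence, one of the outer thirds $I'$ of $I$ satisfies one of the two cases below, uniformly on its grid points. Let $I''$ be the middle third of $I'$.

**Case 1: $D_{\rm flat}=o(D_{\rm steep})$.** We derive a contradiction.

On $I''$, the terms of $\dot D$ that come from flat terms are $O(D_{\rm flat})$. Those that come from steep terms have a common sign. Their total magnitude is eventually at least $D_{\rm steep}$ at a neighboring grid point. Indeed, $m\,w(z+\eta)$ bounds a decreasing sum, and
$$|\Delta w_0|/w_0\ge(1-e^{-|\rho_0|\eta})/\eta\ge1$$
for large $|\rho_0|$. So $\dot D$ is asymptotic to the sum of its steep terms.

We claim that, pointwise on a subinterval of any given interval in $I''$,
$$|\dot D|=e^{\Lambda}(\chi+o(1)),\tag{15}$$
where $\Lambda\in\mathcal R$ has bounded degree and $\chi$ is a fixed positive analytic function on $(0,\infty)$.

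The term $m\,w(z+\eta)$ has this form with $\chi=1$. The other possible term is
$$|\Delta w_0(z)|=m\max\{w_0(z),w_0(z+\eta)\}\,\big(1-e^{-|\rho_0|\eta\,\omega(z)}\big),$$
where $\omega(z)^{-1}=(1-\beta_0+\beta_0z)(1-\beta_0+\beta_0(z+\eta))$. The sign of $\rho_0$ determines which entry attains the maximum. After division by $\min\{1,|\rho_0|\eta\}$, the last factor converges along a subsequence to a positive analytic function on $(0,\infty)$. So this term has the required form too.

If both terms are present, consider the numerator of the difference of their exponents. If it is bounded, the difference converges along a subsequence to an element of $\mathcal R$, and the terms combine. Otherwise, its normalization converges along a subsequence to a nonzero polynomial, and one term dominates on a subinterval. This proves (15).

Next take grid points $z<z'$ in $I''$ whose distance is bounded away from zero. One of $D(z),D(z')$ is negligible compared with the other. Hence
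$$\frac{N(z')-N(z)}{D(z')-D(z)}$$
equals $y(z)+o(1)$ if $D_{\rm steep}$ decreases, and $y(z')+o(1)$ if it increases. This quotient is an average of $\dot N/\dot D$ over the grid points in $[z,z')$, with positive weights.

If $\eta\to0$, apply this on short intervals on either side of a given point. If $\eta$ is constant, take $z'=z+\eta$. In both situations, the monotonicity imposed on $I$ gives
$$\dot N/\dot D\to\frac1{z_*-z}$$
on an open interval. Here $z_*=1$, except that $z_*=1-\eta$ when $\eta$ is constant and $D_{\rm steep}$ increases.

By (15), $\dot Ne^{-\Lambda}\to\pm\chi/(z_*-z)$ on a subinterval. Lemma A.2 and the identity theorem give $\chi=(z_*-z)E$ on $(0,\infty)$ for some $E\in\mathcal E$. This contradicts $\chi(z_*)>0$.

**Case 2: $D_{\rm steep}=o(D_{\rm flat})$.** Multiply $C,C',w_-,w,w_0$ by a common factor so that $D$ is bounded above and away from zero on the grid in $I'$. Along a subsequence, uniformly on $I''$,
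$$mw_-\to B\ge0,\qquad m\,w(z+\eta)\to W,\qquad w_0\to W_0,\qquad\Delta w_0\to\Delta_*W_0.$$
Here $\Delta_*$ denotes $\Delta$ if $\eta$ is constant and $d/dz$ otherwise. Each of $W,W_0$ is zero or the exponential of an element of $\mathcal R$ of degree at most one.

These limits are immediate for bounded $\rho,\rho_0$. In the remaining situations the limit is zero:

- If $\rho\to+\infty$, then $w(z+\eta)$ is negligible compared with each of the $\Omega(m)$ terms from $[0.007,k\eta]$, whose sum is bounded.
- If $\rho\to-\infty$, then $w(z+\eta)$ is at most each of $\Omega(m)$ terms from the left third of $I'$, whose sum tends to zero.
- If $|\rho_0|\to\infty$, then $w_0=O(e^{-c|\rho_0|})$ within distance $\eta$ of $I''$, for some $c>0$. So both $w_0$ and $w_0'$ tend to zero there.

*Step 1: Extending the denominator.* We find $P_*\in\mathcal E$ such that $F=(1-z)P_*$ satisfies
$$\Delta_*F=B-W+\Delta_*W_0\quad\text{on }(0,\infty),\tag{16}$$
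and $D-F\to0$ on the grid in an interval containing at least two grid points.

If $\eta\to0$, then along a subsequence $D$ converges uniformly on the grid in $I''$ to a primitive $F$ of the right side of (16). Also $N\to yF$. Since $\dot N=\Delta N$ is monotone, it converges to $(yF)'$ in the interior. Thus
$$P\to(1-z)(yF)'-F'=yF,$$
and Lemma A.2 supplies $P_*$.

If $\eta$ is constant, then $D=(1-z)N+o(1)$ gives $P=N+o(1)$ on the grid in $I''$. Hence $(1-z)P-D$ and $\Delta((1-z)P)-\dot D$ tend to zero there. By monotonicity, the latter also tends to zero between these grid points, and $P$ is bounded between them. Helly's selection theorem and Lemma A.2 supply a limit $P_*\in\mathcal E$.

In both situations, (16) holds on an open interval and extends by analyticity. Moreover, $F(1)=0$, and $F$ is positive at a point of $J$, which is a grid point when $\eta$ is constant. Therefore
$$\Delta_*F\text{ takes a negative value on }(0,1).\tag{17}$$
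Finally, because $F=(1-z)P_*$, the coefficient of every exponential in $F$ vanishes at $z=1$.

*Step 2: $W$ is constant.* Put $\Phi=F-W_0$, so that $\Delta_*\Phi=B-W$. Suppose $W=e^K$ with $K$ nonconstant, and let $R$ be the coefficient of $e^K$ in $\Phi$. There are three possibilities.

- *$K$ has a finite pole and $\eta$ is constant.* Then $B-W$ has exactly one nonremovable singularity in $\mathbb C$. If $\Phi$ has none, neither does $\Delta\Phi$. If its smallest and largest singularities are $s$ and $s'$, then $\Delta\Phi$ is singular at both $s-\eta$ and $s'$. Either way we have a contradiction.

- *$K$ has a finite pole and $\eta\to0$.* In a coordinate $x$ centered at the pole, $R'+cR/x^2=-1$ with $c\ne0$. Comparing orders shows that $R$ has no pole away from $0$ and vanishes to order exactly two at $0$. So $R$ is a polynomial of degree at least two. The left side is then unbounded at infinity, a contradiction.

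- *$K$ is affine with slope $c\ne0$.* The equation $\Delta_*(Re^K)=-e^K$ has a nonzero constant solution $R$. It has no other rational solution, since a nonzero rational function $S$ cannot satisfy $S(z+\eta)/S(z)=e^{-c\eta}$ or $S'/S=-c$. The coefficient of $e^K$ in $F=\Phi+W_0$ is therefore constant. It vanishes at $1$, so $W_0=-Re^K$. Then $\Delta_*W_0=W$, and (16) gives $\Delta_*F=B\ge0$. This contradicts (17).

*Step 3: Concluding.* The function $\Phi-(B-W)z$ is now periodic or has zero derivative, so it is constant by (F1). Thus $F$ is the sum of $W_0$ and an affine function. If $W_0$ were a nonconstant exponential, its coefficient in $F$ would not vanish at $1$. Hence $W_0$ is constant, and
$$F=(W-B)(1-z),\qquad W>B\ge0.$$

Since $m\,w(z+\eta)$ tends to a positive constant on an interval, $\rho\to0$. This proves (7) and shows that $mw\to W$ uniformly on $[1/400,1]$.

Choose separated grid points $z_1,z_2$ at which $D-F\to0$. Then $D(z_i)=O(m\,w(1))$. Evaluating (6) at $z_1$ gives
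$$(W-B)(1-z_1)=C+Bz_1+W_0+W(k\eta-z_1)+o(1).$$
That is, $C+B+W_0=W(1-k\eta)+o(1)$, which is (8). ∎

### A.5 Proof of the Limit Lemma

We prove Lemma A.2, indexing the sequence by $\nu$.

**Grouping the Exponents.** Write all the rational functions over a common denominator
$$Q(z)=\prod_l(1-\beta_l+\beta_lz),\qquad\beta_l\in[0,1].$$
Along a subsequence, the numbers of factors and terms are fixed and the $\beta_l$ converge. The numerators have bounded degree. Absorbing constants into the $R_i$, we may assume that $L_i(1)=0$.

Add the zero exponent to the list. Pass to a subsequence on which the numerator of each difference of exponents either converges or tends to infinity in norm. Convergence defines equivalence classes of exponents. Choose a representative $L_{\mathcal K}$ for each class $\mathcal K$, with zero representing its own class $\mathcal K_0$.

The terms of one class sum to
$$S_{\mathcal K}(z)=c_\nu\,e^{L_{\mathcal K}(z)}\,\Phi(z;\theta_\nu),\qquad \Phi(z;\theta)=\sum_i\frac{r_i(z)}{Q(z)}\exp\frac{p_i(z)}{Q(z)}.$$
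Here $\theta$ lists the $\beta_l$ and the coefficients of the polynomials $r_i,p_i$. The scalar $c_\nu>0$ is chosen to make $\theta_\nu$ bounded, and we may assume $\theta_\nu\to\theta_*$.

**Cancellation Within a Class.** Let $\mathcal O$ be the local ring of real-analytic germs at $\theta_*$, with maximal ideal $\mathfrak m$. Let $\mathfrak a$ be the ideal generated by the germs $\Phi(z;\cdot)$ for all $z>0$. Since $\mathcal O$ is Noetherian, finitely many of these germs, at points $z_1,\dots,z_r$, generate $\mathfrak a$. Put
$$b_\nu=\max_l|\Phi(z_l;\theta_\nu)|.$$

If $b_\nu=0$ along a subsequence, then $S_{\mathcal K}(z)$ is eventually zero along it for each $z$, and we discard the class. Otherwise, arrange that each $\Phi(z_l;\theta_\nu)/b_\nu$ converges. Then
$$\mathcal L(\phi)=\lim_\nu\phi(\theta_\nu)/b_\nu$$
exists for every $\phi\in\mathfrak a$. It is linear and vanishes on $\mathfrak m\mathfrak a$.

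The Artin–Rees lemma (Atiyah and Macdonald, 1969, Chapter 10) gives an $s$ with
$$\mathfrak a\cap\mathfrak m^{s+1}=\mathfrak m(\mathfrak a\cap\mathfrak m^s)\subseteq\mathfrak m\mathfrak a.$$
So $\mathcal L$ factors through a subspace of $\mathcal O/\mathfrak m^{s+1}$. It is therefore a finite linear combination of partial derivatives at $\theta_*$.

Every such derivative of $\Phi(z;\theta)$ belongs to $\mathcal E$ as a function of $z$. Hence $\Phi_{\mathcal K}(z)=\mathcal L(\Phi(z;\cdot))$ belongs to $\mathcal E$. It is nonzero because $\max_l|\Phi_{\mathcal K}(z_l)|=1$. With $\mu_{\mathcal K}=\log(c_\nu b_\nu)$, we have pointwise
$$S_{\mathcal K}(z)=e^{L_{\mathcal K}(z)+\mu_{\mathcal K}}\big(\Phi_{\mathcal K}(z)+o(1)\big).$$

**No Cancellation Between Classes.** For distinct classes, the numerator $p$ of $L_{\mathcal K}-L_{\mathcal K'}$ satisfies $\|p\|\to\infty$ and $p(1)=0$. Since $Q$ is bounded and $Q(1)=1$, we have $\|p+\mu Q\|\to\infty$ for every sequence of scalars $\mu$. After normalization, $p+\mu Q$ converges along a subsequence to a nonzero polynomial. So $L_{\mathcal K}-L_{\mathcal K'}+\mu\to\pm\infty$ outside a finite set.

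By (F1), each $\Phi_{\mathcal K}$ has finitely many positive zeros. Outside a finite set, therefore, each ratio $|S_{\mathcal K}/S_{\mathcal K'}|$ tends to $0$ or $\infty$. Comparison with the zero exponent shows the same for each $|S_{\mathcal K}|$ with $\mathcal K\ne\mathcal K_0$.

At such a point of the interval, one class dominates and the total has a finite limit. So every class sum is bounded, and all except $S_{\mathcal K_0}$ tend to zero. The limit is thus a fixed multiple of $\Phi_{\mathcal K_0}$, or zero if that class was discarded.

Finally, a monotone function on an open interval that agrees with a continuous function outside a finite set agrees with it everywhere. ∎

## B Proof of Theorem 3.1

Write $s=s_{\rm tag}$. Within the family of Zhang et al. (2025), take
$$W^1_V=\operatorname{diag}(0,-1),\qquad M=\operatorname{diag}\big(0,\,g/(s-1)^2\big),\qquad v=(1,0).$$
The value of each number token is $x_j$, and the value of the separator is $0$. The second coordinate of $h_j$ is $0$ for $j<t$, is $-(1-A^1_{tt})(s-1)$ for $j=t$, and is $A^1_{jt}(s-1)$ for $j>t$. Hence $\ell_j\le0$ for $j\le t$, and $\ell_j=gA^1_{Tt}A^1_{jt}$ for $j>t$.

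Scores between numbers lie in $[0,2]$. So, for $j>t$,
$$1-A^1_{jt}\le Te^{2-s}=\frac{\varepsilon}{8g},\qquad \ell_j\in[g-\varepsilon/4,\,g].$$
Positions $j\le t$ receive total attention at most $Te^{-g+\varepsilon/4}\le\varepsilon/4$, and removing them changes the output by at most $\varepsilon/2$. The remaining normalized weights are within a factor $e^{\varepsilon/4}$ of uniform. This contributes error at most $e^{\varepsilon/4}-1\le\varepsilon/2$.

In the other direction, for $i>t$,
$$1-A^1_{it}\ge\frac{i-1}{i-1+e^s}\ge\frac i{4e^s}\ge\frac{\varepsilon i}{240\,Tg}.$$

For the lower bound on $s_{\rm tag}$, apply Catch with $\delta=1/2$ and $a=b=\pm1$. For sufficiently small $\varepsilon$, every accurate choice of parameters satisfies
$$s_{\rm tag}-|s_{\rm num}|-2\ge\log(2T\log T).\qquad∎$$

## C Proof of Proposition 4.1

Take $d=3$. For numbers $a,b$, set
$$e(a)=(a,0,0),\quad e(\texttt{[SEP]})=(0,0,1),\quad V(a)=0,\quad\tau=(0,1,0),$$
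$$\sigma(a,b)=-\Lambda(a-b)^2,\qquad\sigma(a,\texttt{[SEP]})=\log\delta,\qquad\sigma(\texttt{[SEP]},\cdot)=0.$$
Let $v=(1,0,0)$, and choose $M$ so that $\ell_j=g\,h_{T,2}(h_{j,2}-h_{j,3})$ for a parameter $g>0$.

Every number gives itself score zero, so $A^1_{it}\le\delta$ for $i>t$. Also $\ell_j\le0$ for $j\le t$, and $\ell_j=gA^1_{Tt}A^1_{jt}$ for $j>t$.

For the first claim, let $\Lambda\to\infty$. When the numbers are distinct, $A^1_{jt}\to\delta/(1+\delta)$ for every $j>t$. The limiting error is at most $2Te^{-g\delta^2/4}$. Since $|f|\le1$, bounded convergence gives the claim by choosing first $g$ and then $\Lambda$ large.

For the second claim, take $\Lambda=0$, so that $A^1_{jt}=\delta/(\delta+j-1)\ge\delta/T$ for $j>t$. Apply $u\mapsto u-\operatorname{ReLU}(u-\delta/T)$ to the second coordinate. All tokens after the separator now have score $g\delta^2/T^2$, and all others have score at most zero. The worst-case error tends to zero as $g\to\infty$. ∎

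## D Limitations

**Constants.** The proof uses compactness and does not give $\varepsilon$ explicitly in terms of $\delta$. Our bounds are sharp in $T$ at fixed error, and we do not determine their optimal dependence on the error. The constant $T_0$ is large and has not been optimized.

**Scope.** Theorem 2.1 concerns two layers, one head per layer, and no positional encodings, as in the original model. The suppression of positions up to the separator is proved only for the inputs specified under Release. We show that vanishing error forces the mechanism, but we do not prove that a particular optimizer achieves vanishing error.
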